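# Polynomial-time order selection by warm-started stochastic EM for generalized gamma and other analytic mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mixture models for synthetic aperture radar (SAR) images are often fitted by a stochastic EM algorithm that starts with too many components and deletes those whose weight falls below a threshold. We prove that this penalty-free rule finds the true number of components for every identifiable analytic family with nonsingular component information and suitable moments. The data are $N$ independent draws from a finite mixture, and the parameter set is compact. The threshold is small and fixed, one label is drawn per observation, and the initial fit lies within a fixed small Kullback–Leibler distance of the truth. With high probability all redundant components disappear within $N^C$ iterations, and the true ones survive for $e^{cN}$ iterations. The exponent $C$ depends on the model, the settings and the confidence level. Any fixed number of redundant components is allowed, and no strong identifiability is needed. The result covers generalized gamma (GΓD) mixtures and Gaussian mixtures with unknown covariances. The M-step may be maximum likelihood or, for GΓD, the method of log-cumulants followed by one scoring step.

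**Keywords:** *Generalized gamma distribution, finite mixtures, stochastic EM, number of components, method of log-cumulants, resolution of singularities, synthetic aperture radar.*

## 1. INTRODUCTION

A thematic class in a high resolution SAR image usually contains several kinds of scatterers, and their number is unknown. Krylov and Zerubia [1], following [2], model such a class by a GΓD mixture and fit it by stochastic EM (SEM). They start with more components than necessary and add a "K-step" that removes components of small weight. They show that the model is identifiable and that the method of log-cumulants (MoLC) is consistent for one component. Whether the K-step returns the right number of components is not settled there.

The question goes back to Celeux and Diebolt [3, 4], who introduced SEM and reported that an upper bound on the number of components suffices in practice. Thresholding alone cannot explain this. A true component can be split into identical copies of substantial weight, and the result fits as well as the truth. The random labels must carry the algorithm along such a ridge of the likelihood until one copy disappears.

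We know of no published proof that they do. The asymptotic theory of SEM [5, 6] treats regular models, and [7] compares SEM updates with EM updates. Other methods select the order through a penalty [8, 9, 10] or a prior [11]. Recent work treats overparameterized gradient EM for well separated Gaussian location mixtures [12], and diffusion limits of Gibbs samplers in the prior case [13]. A major obstacle is that gamma and location–scale Gaussian mixtures are not strongly identifiable [14]. Their likelihood ridges have singularities that become more complicated as components are added.

Our proof does not classify these singularities. It rests on the observation that SEM, viewed as a Markov chain on labelings, is almost reversible with respect to an explicit measure. Resolution of singularities, used in statistics by Watanabe [15], and the Brascamp–Lieb inequality [16] then cover the ridge by boundedly many pieces with uniform Poincaré inequalities. A version of Moser's logarithmic estimate [17] shows that the remaining irreversibility costs only a polynomial factor.

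Section 2 states the general results, and Section 3 applies them to GΓD mixtures. Section 4 lists what remains open. The proofs occupy Appendices A–E.

## 2. STOCHASTIC EM FOR ANALYTIC MIXTURES

Let $\Theta\subset\mathbb R^d$ be compact and convex with nonempty interior. Let $f_\theta$, $\theta\in\Theta$, be positive densities on an open subset of a Euclidean space or on a countable set. We assume:

**(A1)** $\log f_\theta(r)$ is real analytic in $\theta$ on a neighborhood of $\Theta$, with all $\theta$-derivatives continuous in $r$. The Fisher information $I(\theta)$ of one component is nonsingular, and finite mixtures are identifiable.

**(A2)** For each $n$, let $B_n(r)$ be the supremum over $\Theta$ of the absolute values of $\log f_\theta(r)$ and its $\theta$-derivatives up to order $n$. Then $\sup_\theta\int B_n^q f_\theta<\infty$ for all $q$.

The observations $r_1,\dots,r_N$ are independent with law $P^*$ and density
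$$p^*=\sum_{j=1}^{K^*}\alpha_j^*f_{\theta_j^*},$$
where the weights are positive and the $\theta_j^*$ are distinct interior points of $\Theta$.

Fix $K_0\ge K^*$ and a threshold $\gamma<1/K_0$. A state of the algorithm is a list $x=(\alpha_k,\theta_k)_{k\le K}$ with $K\le K_0$ and all weights at least $\gamma$. Its density is $p_x$. One iteration has four steps:

- **E-step:** compute $\tau_k(r)=\alpha_kf_{\theta_k}(r)/p_x(r)$.
- **S-step:** draw independent labels $s_i$ with $\mathbb P\{s_i=k\}=\tau_k(r_i)$.
- **M-step:** replace $\alpha_k$ by the frequency of label $k$. Replace $\theta_k$ by $\hat\theta(Q_k)\in\Theta$, where $Q_k$ is the empirical law of the observations with that label.
- **K-step:** delete the components with $\alpha_k<\gamma$ and renormalize.

We write $x_t$ for the state after $t$ iterations and $K_t$ for its number of components.

The rule $\hat\theta$ must be efficient in the following sense. Let $\mathcal F$ consist of the constant 1, the functions $\log f_\theta$ and their $\theta$-derivatives up to order three, and possibly finitely many further statistics with moments as in (A2). For a signed measure put $\|Q\|=\sup_{g\in\mathcal F}|Qg|$.

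**(M)** There is $\delta_0>0$ such that, for each $j$, the map $\hat\theta$ is Lipschitz on the set of probability measures with $\|Q-f_{\theta_j^*}\|\le\delta_0$. For $Q$ and $f_\theta$ in this set,
$$\hat\theta(Q)=\theta+I(\theta)^{-1}Q(\nabla\log f_\theta)+O(\|Q-f_\theta\|^2).\tag{1}$$

Maximum likelihood satisfies (M), by Theorem 3 below.

**Theorem 1.** Assume (A1), (A2) and (M). There is $\gamma_0>0$ such that every $\gamma\in(0,\gamma_0)$ admits $\varepsilon_0,c>0$ with the following property. For each $\delta>0$ there is $C$ such that, for all large $N$ and with probability at least $1-\delta$ over the sample,
$$\mathbb P\{K_t=K^*\text{ for all }N^C\le t\le e^{cN}\mid r_1,\dots,r_N\}\ge1-1/N$$
for every initial state with $\mathrm{KL}(p^*\|p_{x_0})\le\varepsilon_0$.

In particular, let $\log T_N/\log N\to\infty$ and $(\log T_N)/N\to0$. From such a start, $\mathbb P\{K_{T_N}=K^*\}\to1$, and $x_{T_N}$ converges in probability to the true parameters up to relabeling.

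The initial state may depend on the data, and a suitable one can be found without knowing $K^*$. Draw $R_N\to\infty$ states with $K_0$ components from a fixed positive density, and keep the one of largest likelihood. By the uniform law of large numbers its divergence from $p^*$ tends to zero in probability.

Both ends of the time window are of the right type.

**Theorem 2.** Under the assumptions of Theorem 1, the following hold with probability tending to one.

(a) If $x_0$ is a fixed state with $p_{x_0}=p^*$ and all weights above $\gamma$, nothing is deleted during the first $N^{1/3}$ iterations.

(b) For a suitable $C'$ and any start, $K_t=1$ for all $t\ge e^{C'N}$.

Theorems 1 and 2 are proved in Appendix E, using Appendices A–D.

## 3. APPLICATION TO GΓD MIXTURES AND SAR CLASSIFICATION

The GΓD density is
$$f_\theta(r)=\frac{\nu}{\sigma\Gamma(\kappa)}\Big(\frac r\sigma\Big)^{\kappa\nu-1}e^{-(r/\sigma)^\nu},\qquad r>0,\quad\theta=(\nu,\kappa,\sigma).$$
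It satisfies $\sigma\partial_\sigma f_{\nu,\kappa,\sigma}=\nu\kappa(f_{\nu,\kappa+1,\sigma}-f_{\nu,\kappa,\sigma})$. The information matrix of a GΓD mixture can therefore be singular even at the correct order. Theorem 1 includes these cases.

Let $\tilde\theta(Q)$ be the MoLC estimate used in [1]. With $k_1,k_2,k_3$ the log-cumulants of $Q$ and $\Psi(n,\cdot)$ the polygamma functions, it solves
$$k_1=\log\sigma+\Psi(0,\kappa)/\nu,\qquad k_2=\Psi(1,\kappa)/\nu^2,\qquad k_3=\Psi(2,\kappa)/\nu^3.$$
Apply the classical one-step correction
$$\hat\theta(Q)=\tilde\theta+I(\tilde\theta)^{-1}Q(\nabla\log f_{\tilde\theta}),\tag{2}$$
and return a fixed element of $\Theta$ if this is undefined or lies outside $\Theta$.

**Theorem 3.** (a) Under (A1) and (A2), maximum likelihood over $\Theta$ satisfies (M).

(b) The GΓD family satisfies (A1) and (A2) on every compact convex $\Theta\subset(0,\infty)^3$ with nonempty interior, and the rule (2) satisfies (M).

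The proof is in Appendix E. Gaussian families in any dimension, with unknown means and nonsingular covariances, also satisfy (A1) and (A2). Their identifiability is proved in [19].

Suppose that the training pixels of each thematic class are independent draws from a GΓD mixture. Under the conditions of Theorem 1, SEM with rule (2) recovers the order and the parameters of every class without maximizing a GΓD likelihood. The fitted densities converge in $L^1$, so the error of the pixelwise plug-in classifier converges to the Bayes error.

## 4. CONCLUSIONS

From a warm start, the randomness of the S-step selects the order of an analytic mixture in polynomially many iterations, whatever the singularities of the model.

The proof gives no explicit value of the exponent. It does not cover arbitrary starts or misspecified models. It also does not cover two shortcuts used in [1], the uncorrected MoLC step and the drawing of one label per grey level, because the reversibility estimate (10) is not available for them.

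## APPENDIX A. LOCAL FORM OF THE LIKELIHOOD AND OF ONE ITERATION

Assume $K_0\gamma<\min_j\alpha_j^*/2$. Constants $c,C,q$ may change from line to line and do not depend on $N$. We write $P_N$ for the empirical law.

Fix $K\in[K^*,K_0]$ and a surjection $k\mapsto j(k)$ onto $\{1,\dots,K^*\}$. Its fibers are called clusters. There are finitely many such choices. For a small $v_0$, let $\mathcal U$ be the polytope of parameters with
$$\alpha_k\ge\gamma/2,\qquad v(x):=\max_k|\theta_k-\theta^*_{j(k)}|_\infty\le v_0 .$$
Derivatives are taken in its affine hull, of dimension $D$. By identifiability, the set $Z=\{x\in\mathcal U:p_x=p^*\}$ consists of the points with $v=0$ and cluster weights $\alpha_j^*$. It is convex. Put
$$\ell(x)=\sum_i\log\frac{p_x(r_i)}{p^*(r_i)},\qquad\Phi=-\ell/N .$$
Let $\mathcal I(x)$ be the complete-data information, that is, the positive definite form $\sum_k(d\alpha_k^2/\alpha_k+\alpha_k\,d\theta_k^TI(\theta_k)d\theta_k)$.

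**Lemma 1.** There are a polynomial map $m$ on $\mathcal U$ with zero set $Z$, and a random $\Delta=O_P(N^{-1/2})$, such that with probability tending to one, uniformly on $\mathcal U$,
$$\Phi=\tfrac12|m|^2+O(|m|^3+|m|\Delta),\qquad\nabla\Phi=(Dm)^T[m+O(|m|^2+\Delta)]+O(|m|^3),\tag{3}$$
$$-C(|m|+\Delta)\le\nabla^2\Phi\le\mathcal I+C(|m|+\Delta),\qquad\|\tau_kP_N-\alpha_kf_{\theta_k}\|\le C(|m|+\Delta).\tag{4}$$

*Proof.* The functions $x\mapsto p_x(r)-p^*(r)$ are analytic near $\mathcal U$. By the Noetherian property, finitely many of them already cut out $Z$. Łojasiewicz's inequality [20] shows that the largest of these in absolute value is at least $cv^{q_0}$, for some integer $q_0\ge1$.

In $p_x/p^*-1$, replace each $f_{\theta_k}$ by its Taylor polynomial of degree $n=3q_0+1$ at $\theta^*_{j(k)}$. The resulting functions of $r$ span a finite-dimensional space of continuous functions with $P^*$-mean zero. Write them as $m(x)\cdot\varphi(r)$, where $\varphi$ is an orthonormal basis in $L^2(P^*)$. Then $m$ is polynomial. Evaluation at the finitely many points above gives $|m|\ge cv^{q_0}$ once $v_0$ is small. Hence $Z=\{m=0\}$ and $v^{n-1}\le C|m|^3$.

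Let $B\ge1$ dominate $B_{n+1}$ and $\mathcal F$, with moments as in (A2). Where $vB\le1$, the ratio $R=p_x/p^*$ is bounded above and below. There $R-1-m\cdot\varphi$ and its first two $x$-derivatives are $O(|m|^3B^q)$. Consequently
$$\log R=m\cdot\varphi-\tfrac12(m\cdot\varphi)^2+O(|m|^3B^q),$$
$$\nabla\log R=(Dm)^T[\varphi-\varphi\varphi^Tm+O(|m|^2B^q)]+O(|m|^3B^q),$$
$$\nabla^2\log R=\nabla^2(m\cdot\varphi)-(Dm)^T\varphi\varphi^TDm+O(|m|B^q).$$
These formulas also hold where $vB>1$. Indeed, every term is bounded by a constant times a power of $B$, and there $1\le(vB)^{n-1}\le C|m|^3B^{n-1}$. The same splitting gives $\int B|p_x-p^*|\le C|m|$.

We work on the event $P_NB^q\le P^*B^q+1$, for a sufficiently large fixed $q$. Let $\Delta$ be the maximum of $|P_N\varphi|$, $|P_N\varphi\varphi^T-\mathrm{Id}|$ and $\sup_{x,k}\|\tau_k(P_N-P^*)\|$. The last supremum is over a Lipschitz parametric class, so $\Delta=O_P(N^{-1/2})$ by [21, Example 19.7].

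Averaging the three expansions gives (3) and the lower Hessian bound. The last bound in (4) follows from $P^*(\tau_kg)-\alpha_k\int gf_{\theta_k}=\int\tau_kg(p^*-p_x)$. Finally, $\nabla^2\Phi$ equals $-P_N\sum_k\tau_k\nabla^2\log(\alpha_kf_{\theta_k})$ minus an average of covariance matrices. This gives the upper Hessian bound. ∎

From now on the sample is fixed, with $\Delta\le e_N:=N^{-1/2}\log N$. For a labeling $s$ put
$$\ell_c(s,x)=\sum_i\log\frac{\alpha_{s_i}f_{\theta_{s_i}}(r_i)}{p^*(r_i)}.$$
The S-step draws $s$ with probability $p(s|x)=e^{\ell_c(s,x)-\ell(x)}$. Let $\hat x(s)$ be the output of the M-step. Where all weights are at least $\gamma/4$, the functions $\ell$ and $\ell_c(s,\cdot)$ and their first three derivatives are $O(N)$, for every $s$. Define
$$\xi(s,x)=\max_k\Big\|\frac1N\sum_i(1_{s_i=k}-\tau_k(r_i))\delta_{r_i}\Big\|,\qquad\zeta=\frac1N\nabla\log p(s|x).$$
Then $\xi$ is $C$-Lipschitz in $x$, the vector $\zeta$ is centered, and $|\zeta|\le C\xi$. Moreover
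$$\mathbb P_x\{\xi>t\}\le Ce^{-cNt^2}.\tag{5}$$
To see this, note that Hoeffding's inequality bounds the $L^q$ norm of each centered sum, and of its $\theta$-gradient, by $CN^{-1/2}$. Sobolev's inequality with $q>d$ gives $\mathbb E\xi\le CN^{-1/2}$. The bounded differences inequality then gives (5).

We measure how regular the complete likelihood is at $\hat x=\hat x(s)$ by
$$b(s)=|N^{-1}\nabla\ell_c(s,\hat x)|^{1/2}+|N^{-1}\nabla^2\ell_c(s,\hat x)+\mathcal I(\hat x)|.$$

**Lemma 2.** If $x\in\mathcal U$ and $E=|m(x)|+\xi(s,x)+\Delta$ is small, then
$$\hat x-x=\mathcal I(x)^{-1}(-\nabla\Phi(x)+\zeta)+O(E^2),\qquad|\hat x-x|+b(s)\le CE,\tag{6}$$
$$\Phi(\hat x)\le\Phi(x)-c|\nabla\Phi(x)|^2+C(\xi^2+E^4).\tag{7}$$

*Proof.* By (4), the label frequencies are $\alpha_k+O(E)$ and $\|Q_k-f_{\theta_k}\|\le CE$. Thus (1) gives $\hat x-x=\mathcal I^{-1}\nabla\ell_c(s,x)/N+O(E^2)$. Also $\nabla\ell_c/N=-\nabla\Phi+\zeta=O(E)$ and $\nabla^2\ell_c/N=-\mathcal I+O(E)$ at $x$. Taylor's formula now bounds $b(s)$. For (7), expand $\Phi$ to second order and use the upper Hessian bound in (4). ∎

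**Lemma 3.** There are maps $\chi_l:[0,1]^D\to\mathcal U$, $l\le n_0$, analytic near the cube and injective on its interior, whose images cover a neighborhood of $Z$ in $\mathcal U$. In each of them
$$|m(\chi_l(z))|=c_lz^a,\qquad|\det D\chi_l(z)|=z^{a'}\times(\text{a positive analytic function}),$$
with multi-indices $a\ne0$ and $a'$. For some $C_0,\mu_0>0$ and $\beta\in(0,1/4)$, the condition $C_0\Delta\le|m|\le\mu_0$ implies
$$z_i\partial_i(\Phi\circ\chi_l)\ge|m|^2/2\quad\text{if }a_i>0,\qquad|\nabla\Phi|\ge|m|^{2-2\beta}.\tag{8}$$

*Proof.* We use Hironaka's theorem in the form [15, Theorem 2.3]. Near a zero of a nonzero analytic function there is a proper analytic map, an isomorphism off the zero set, that locally turns the function and the Jacobian into monomials times units.

Apply it to the product of $|m|^2$ and the affine functions defining $\mathcal U$. Each factor becomes a monomial times a unit. Over $Z$, the unit of $|m|^2$ can be absorbed into one coordinate. Each open orthant maps into $\mathcal U$ or into its complement. Keep the former, use compactness, and rescale to unit cubes.

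Each component of $m\circ\chi_l$ is bounded by $c_lz^a$ and hence divisible by $z^a$. So $|z_i\partial_im|\le C|m|$, while $m\cdot z_i\partial_im=a_i|m|^2$. By (3),
$$z_i\partial_i(\Phi\circ\chi_l)=a_i|m|^2+O(|m|^3+|m|\Delta),$$
which gives the first inequality. For the second, choose the smallest $z_i$ with $a_i>0$. It is at most $C|m|^{1/|a|}$. ∎

## APPENDIX B. DESCENT TO THE RIDGE

Put $\mu_*=N^{-1/(3-\beta/2)}$, so that
$$N\mu_*^3\to0,\qquad e_N^2=o(\mu_*^{3-\beta}).\tag{9}$$
Call an iteration *quiet* if $\xi\le e_N$, and call an event *negligible* if its probability is at most $e^{-c\log^2N}$. By (5), polynomially many iterations are all quiet outside a negligible event.

**Lemma 4.** There is $\mu_1>0$ such that the following holds for each fixed $A$. Start from a state $x_0\in\mathcal U$ with $|m(x_0)|\le\mu_1$. Outside a negligible event, at all times $t\le N^A$ before the first deletion,
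$$|m(x_t)|\le4\max(|m(x_0)|,\mu_*),\qquad\text{and}\qquad|m(x_t)|\le4\mu_*\ \text{ if }t\ge N^2.$$

*Proof.* We compare the iterates with a nearby better point, as in the analysis of weakly convex stochastic optimization [18]. Here $o(\cdot)$ refers to $\mu_1\to0$ and $N\to\infty$, and all iterations may be assumed quiet.

Suppose $\mu=|m(x_0)|\in[\mu_*,2\mu_1]$. Put $\rho=\mu^{1-\beta}$ and $G=\mu^{3-3\beta}/8=o(\mu^2)$. Follow the gradient flow of $\Phi$ from $x_0$ until $\Phi$ has dropped by $2G$. Along the way $|m|\ge\mu/2$ by (3). By (8), the endpoint $y$ satisfies $|y-x_0|\le\rho$.

Let $U_t=(x_t-y)^T\mathcal I(y)(x_t-y)$, so that $U_0\le C_1\rho^2$. Put $n=\lceil2C_1\rho^2/G\rceil=O(\mu^{\beta-1})$. Stop at the first of four events: a deletion, $\Phi(x_t)\le\Phi(x_0)-G$, $U_t>3C_1\rho^2$, or $t=n$.

By (9), $n(e_N^2+\mu^4)=o(\mu^2)$. Hence (7) and (3) give, up to the stopping time, $|m(x_t)|\le2\mu$ and $\sum_t|\nabla\Phi(x_t)|^2\le C\mu^2=o(\rho^2)$. On the segment from $x_t$ to $y$ we have $|m|\le2\mu+C\rho^2\le3\mu$. So (4) gives, before stopping,
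$$(x_t-y)\cdot\nabla\Phi(x_t)\ge\Phi(x_t)-\Phi(y)-C\mu\rho^2\ge G-o(G).$$
By (6),
$$U_{t+1}-U_t=2(x_t-y)\cdot(-\nabla\Phi(x_t)+\zeta_t)+O(\mu\rho^2+\rho\mu^2+e_N^2+|\nabla\Phi(x_t)|^2).$$
The first three error terms are $o(G)$. The terms in $\zeta_t$ form a martingale with sub-Gaussian increments of scale $C\rho N^{-1/2}$. Outside a negligible event it stays below $\rho e_N\sqrt n=o(\rho^2)$. Therefore
$$0\le U_t\le C_1\rho^2-tG+o(\rho^2),$$
which rules out the last two stopping events.

Thus, unless a deletion occurs, a run of at most $N^{1/2}$ iterations lowers $\Phi$ by $G\ge1/N$ while keeping $|m|\le2\mu$. Begin a new run whenever none is in progress and $|m|\ge\mu_*$. Consecutive runs start at decreasing values of $\Phi$, so $|m|<\mu_*$ is reached within $N^2$ iterations. A run that follows such a state starts with $|m|\le2\mu_*$, by (7). Both bounds follow. ∎

## APPENDIX C. APPROXIMATE REVERSIBILITY AND A POINCARÉ INEQUALITY

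In Appendices C and D we assume $\Delta\le MN^{-1/2}$, and constants may depend on $M$. Put
$$H=N|m|^2,\qquad Y=1+\sqrt N|\nabla\Phi|,\qquad X=\{x\in\mathcal U:|m|\le5\mu_*\}.$$
Until a deletion, the labelings form a Markov chain with kernel $P(s,s')=p(s'|\hat x(s))$.

Let $\mathcal S$ be the set of labelings for which $\hat x(s)\in\mathcal U$, all weights are at least $\gamma$, $|m(\hat x(s))|\le4\mu_*$, and $b(s)\le C_2\mu_*$. By (6), we can choose $C_2$ so that the last condition holds after every quiet iteration from $X$.

The almost reversible measure is the product of the complete and the observed likelihood:
$$\pi(s)=e^{\ell_c(s,\hat x(s))+\ell(\hat x(s))},\qquad J(s,s')=\pi(s)P(s,s')=e^{\ell_c(s,\hat x(s))+\ell_c(s',\hat x(s))}.$$
Suppose $\hat x=\hat x(s)$ and $\hat x'=\hat x(s')$ have weights at least $\gamma/4$, and put $\eth=\hat x'-\hat x$. Then
$$\log\frac{J(s,s')}{J(s',s)}=[\ell_c(s,\hat x)-\ell_c(s,\hat x')]-[\ell_c(s',\hat x')-\ell_c(s',\hat x)].$$
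Both brackets have the leading term $\frac N2\eth^T\mathcal I\eth$. Taylor's formula gives
$$\Big|\log\frac{J(s,s')}{J(s',s)}\Big|\le CN|\eth|\,\big(b(s)+b(s')+|\eth|\big)^2.\tag{10}$$
For such pairs set $J_0(s,s')=\min(J(s,s'),J(s',s))$, and set $J_0=0$ for all other pairs. Define
$$\mathcal E(F)=\tfrac12\sum_{s,s'}J_0(s,s')(F(s)-F(s'))^2,\qquad W(s)=\frac1N+\sum_{s'}P(s,s')\Big(1-\frac{J_0(s,s')}{J(s,s')}\Big)^2 .$$

For a quiet transition from $s\in\mathcal S$, (6) gives $|\eth|\le C(YN^{-1/2}+\xi)$ and $b(s')+|\eth|\le C(|m|+\xi+\Delta)$. So the right side of (10) is $O(N\mu_*^3)=o(1)$, and $J_0\ge J/2$ on these transitions. Averaging with (5), we obtain on $\mathcal S$
$$\sup W=o(1),\qquad W(s)\le CN^{-1}Y(\hat x)^2\big(1+H(\hat x)+Nb(s)^2\big)^2.\tag{11}$$

To pass from labelings to parameters, define
$$\tilde p(s|x)\propto p(s|x)\min\big(1,(2-\sqrt N\xi(s,x)/R_0)_+\big),\qquad\tilde F(x)=\sum_s\tilde p(s|x)F(s).$$
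By (5), a large constant $R_0$ makes the normalizing sum at least $1/2$, so that $\tilde p\le2p$. The function $\tilde F$ is Lipschitz. Let $V_F(x)$ be the variance of $F$ under $\tilde p(\cdot|x)$, and let $\Pi(dx)=N^{D/2}e^{2\ell(x)}dx$ on $X$.

**Lemma 5.** For every function $F$ of the labeling,
$$\sup_Xe^{2\ell}V_F+\int\big(V_F+N^{-1}|\nabla\tilde F|^2\big)d\Pi\le C\mathcal E(F),\tag{12}$$
$$\sum_{\mathcal S}\pi WF^2\le o(1)\,\mathcal E(F)+\frac CN\int(1+H)^2\tilde F^2d\Pi.\tag{13}$$

*Proof.* Let $\mathcal T_x=\{s:\xi(s,x)\le2R_0N^{-1/2}\}$. Almost everywhere, $|\nabla\tilde p(s|x)|\le C\sqrt N\,p(s|x)1_{\mathcal T_x}(s)$. Hence $V_F$ and $N^{-1}|\nabla\tilde F|^2$ are at most
$$C\sum_{s,s'\in\mathcal T_x}p(s|x)p(s'|x)(F(s)-F(s'))^2.$$
Let $x\in X$ and $s,s'\in\mathcal T_x$. Since $\mu_*^2\le N^{-1/2}$, (6) gives $|\hat x(s)-\hat x(s')|\le CN^{-1/2}$ and $Nb(s)^2\le C\sqrt N$. With $A(s)=e^{\ell_c(s,\hat x(s))}$, Taylor's formula yields
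$$J_0(s,s')\ge cA(s)A(s'),\qquad e^{\ell_c(s,x)}\le CA(s)e^{-cN|x-\hat x(s)|^2}.$$
Therefore $e^{2\ell(x)}p(s|x)p(s'|x)\le CJ_0(s,s')e^{-cN|x-\hat x(s)|^2}$. Summing, and then integrating in $x$, proves (12).

Now let $s\in\mathcal S$ and $|x-\hat x(s)|\le N^{-1/2}$, so that $x\in X$. For $s'\in\mathcal T_x$ the transition from $s$ to $s'$ is quiet. Also $\tilde p(s'|x)\le CP(s,s')$, because $\log p(s'|\cdot)$ has gradient $O(\sqrt N)$ at $x$ and Hessian $O(N)$. Thus
$$\pi(s)(F(s)-\tilde F(x))^2\le C\sum_{s'}J_0(s,s')(F(s)-F(s'))^2.$$
Multiply by $W(s)=o(1)$, average over $x$ and sum over $s$. We see that (13) follows once we show, for each $x\in X$,
$$\sum_{s\in\mathcal S:\ |\hat x(s)-x|\le N^{-1/2}}\pi(s)W(s)\le CN^{-1}(1+H(x))^2e^{2\ell(x)}.\tag{14}$$

For $s$ in this sum, $|\nabla\ell_c(s,x)|\le C\sqrt N$. This gives $\pi(s)\le e^{2\ell(x)+CY(x)}p(s|x)$. Since $\nabla\ell_c/N=-\nabla\Phi+\zeta$, it also gives $Y(x)\le C(1+\sqrt N\xi(s,x))$. Further, $b(s)\le C(|m(x)|+\xi+\Delta)$, by (6) if $\xi$ is small and trivially otherwise. By (11), the sum is therefore at most
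$$CN^{-1}(1+H(x))^2e^{2\ell(x)}\,\mathbb E_xe^{C\sqrt N\xi}.$$
The expectation is bounded by (5), which proves (14). ∎

**Lemma 6.** There are a constant $H_1$ and measures $\lambda_1,\dots,\lambda_{n_0}$ on labelings, each of mass at most $CN^{D/2}$ and supported on $\{H(\hat x(s))\le H_1\}$, such that for all $F$
$$\sum_{\mathcal S}\pi WF^2\le o(1)\,\mathcal E(F)+\frac CN\sum_l\lambda_l(F^2),\tag{15}$$
$$\min_{t\in\mathbb R}\lambda_l\big((F-t)^2\big)\le CN\mathcal E(F).\tag{16}$$

*Proof.* Work in a chart of Lemma 3, on the domain $\{c_lz^a\le5\mu_*\}$. Let $\varpi$ be the density of $\Pi$ in these coordinates. With sums over the indices for which $a_i>0$, put
$$z_\circ=\Big(\sum z_i^{-1}\Big)^{-1},\qquad\mathbf v=-z_\circ\sum\partial_i .$$
The field $\mathbf v$ is a convex combination of the fields $-z_i\partial_i$, and $|\operatorname{div}\mathbf v|\le1$. It never points out of the domain, and $\sup|\mathbf v|\le C\mu_*^{1/|a|}=o(1)$.

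The derivatives of $\log H$ and $\log|\det D\chi_l|$ along $\mathbf v$ are bounded. By (8), for a large constant $H_0$,
$$\varpi^{-1}\operatorname{div}(\varpi H\mathbf v)\ge H^2-CH\ge H^2/2\quad\text{where }H\ge H_0 .$$
Where $H\le H_0$ the left side is at least $-C$, by the expansion in the proof of Lemma 3. For Lipschitz $g$, integration by parts gives
$$\int g^2\operatorname{div}(\varpi H\mathbf v)\le2\int H|g||\mathbf v||\nabla g|\varpi .$$
By the Cauchy–Schwarz inequality,
$$\int(1+H)^2g^2\varpi\le o(1)\int|\nabla g|^2\varpi+C\int_{H\le H_0}g^2\varpi.\tag{17}$$

Define $\lambda_l(s)=\int_{H\le H_0}\tilde p(s|\chi_l(z))\varpi(z)dz$. On this region $|\ell|\le C$, which bounds the mass. The support property follows from (6). The charts are Lipschitz and finite in number. So (13), (17) with $g=\tilde F\circ\chi_l$, and (12) give (15).

On $\{H\le H_0\}$ the density $\varpi$ is within constant factors of $N^{D/2}z^{a'}e^{-\sum z_i}$, where the sum now runs over all indices. In the variables $t_i=-\log z_i$ this region is convex. The comparison measure becomes $e^{-\Omega(t)}dt$ with $\nabla^2\Omega=\operatorname{diag}(z_i)$.

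The Brascamp–Lieb inequality [16] states that a probability measure proportional to $e^{-\Omega}$ on a convex set, with $\nabla^2\Omega>0$, satisfies $\operatorname{Var}g\le\mathbb E[\nabla g^T(\nabla^2\Omega)^{-1}\nabla g]$. Here the right side equals $\mathbb E\sum z_i(\partial_{z_i}g)^2\le\mathbb E|\nabla_zg|^2$. Hence, uniformly in $N$,
$$\min_t\int_{H\le H_0}(g-t)^2\varpi\le C\int|\nabla g|^2\varpi.$$
Since $\lambda_l((F-t)^2)=\int_{H\le H_0}[V_F+(\tilde F-t)^2]\varpi$, inequality (12) gives (16). ∎

## APPENDIX D. THE TIME TO DELETE A REDUNDANT COMPONENT

**Lemma 7.** Let $K>K^*$. From every $s\in\mathcal S$, the chain leaves $\mathcal S$ within $N^C$ iterations, outside a negligible event.

*Proof.* In sums over pairs, a prime denotes evaluation at $s'$.

*Step 1: reaching bounded $H$.* Let $\mathcal S_1=\{s\in\mathcal S:H(\hat x(s))>H_1\}$. Put $J_1=\min(J,2J_0)$, and let $P_1=J_1/\pi$ restricted to $\mathcal S_1$. This substochastic kernel agrees with $P$ on quiet transitions. We have $(J_1-J_0)^2\le2J_0(J-J_0)^2/J$.

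If $F$ vanishes off $\mathcal S_1$, then (15) gives $\sum\pi WF^2\le o(1)\mathcal E(F)$. Therefore
$$\langle F,(1-P_1)F\rangle_\pi\ge\sum J_1F(F-F')\ge\mathcal E(F)-2\Big(\mathcal E(F)\sum\pi WF^2\Big)^{1/2}\ge\frac1N\|F\|_\pi^2,$$
where the last inequality uses $W\ge1/N$.

So $e^{t(P_1-1)}$ has norm at most $e^{-t/N}$ in $L^2(\pi)$. There are at most $K^N$ labelings, and $|\log\pi|\le CN$ on $\mathcal S$. Hence $e^{t(P_1-1)}1\le e^{CN-t/N}$ pointwise. A Poisson variable of mean $t$ is at most $2t$ with probability at least $1/2$. Taking $t=N^3/2$ gives $P_1^{N^3}1\le2e^{CN-N^2/2}$. Thus the chain leaves $\mathcal S_1$ within $N^3$ iterations, outside a negligible event.

*Step 2: a logarithmic estimate.* Let $T$ be the exit time from $\mathcal S$, and put
$$h(s)=\mathbb E_s(1+1/N)^{-T},\qquad w=\log h\le0 .$$
Then $h>0$ everywhere, $h=1$ off $\mathcal S$, and $Ph=(1+1/N)h$ on $\mathcal S$. Write $u=w'-w$. For $s\in\mathcal S$,
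$$\sum_{s'}J_0(e^u-1)\le\frac{\pi(s)}N+\sum_{s'}(J-J_0)\min(1,|u|).\tag{18}$$
For $s\notin\mathcal S$ the left side is nonpositive.

Fix a level $\omega<0$ and $\epsilon\in(0,1/4]$. Put
$$\eta=e^{-\epsilon|w-\omega|},\qquad\mathcal M=\sum_{s,s'}J_0\,\eta\eta'\sinh^2(u/4).$$
Multiply these inequalities by $\eta(s)^2$ and sum over all $s$. Let $y=\log(\eta'/\eta)$, so $|y|\le\epsilon|u|$. By the symmetry of $J_0$, the left side is
$$\sum J_0\eta\eta'[\cosh(u-y)-\cosh y]=2\sum J_0\eta\eta'\sinh(u/2)\sinh(u/2-y)\ge4\mathcal M.$$
On the right side we use, for any $\iota>0$,
$$(J-J_0)\min(1,|u|)\le\iota J_0\min(1,u^2)+C_\iota(J-J_0)^2/J.$$
This is Young's inequality when $J_0\ge J/2$, and it is immediate otherwise. Also $\eta^2\min(1,u^2)\le C\eta\eta'\sinh^2(u/4)$. For small $\iota$ the first term is absorbed by the left side. Finally $(\eta-\eta')^2=4\eta\eta'\sinh^2(y/2)$. We obtain
$$\mathcal M\le C\sum_{\mathcal S}\pi W\eta^2,\qquad\mathcal E(\eta)\le8\epsilon^2\mathcal M,\tag{19}$$
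with $C$ independent of $\epsilon$ and $\omega$.

*Step 3: a level that is rarely crossed.* Let $\omega_l$ be a median of $w$ under $\lambda_l$. For any $\Lambda>0$, one of the numbers $-2\Lambda,-4\Lambda,\dots,-2(n_0+1)\Lambda$ is at distance at least $\Lambda$ from every $\omega_l$. Take it as $\omega$.

Then $\eta\le e^{-\epsilon\Lambda}$ on a set carrying half of the mass of each $\lambda_l$. By (16), $\lambda_l(\eta^2)\le CN\mathcal E(\eta)+CN^{D/2}e^{-2\epsilon\Lambda}$. Together with (15) and (19), this gives
$$\sum_{\mathcal S}\pi W\eta^2\le C\epsilon^2\sum_{\mathcal S}\pi W\eta^2+CN^{D/2-1}e^{-2\epsilon\Lambda}.$$
Fix $\epsilon$ with $C\epsilon^2\le1/2$.

Let $F=1_{\{w<\omega\}}$. A pair with $w<\omega\le w'$ has $s\in\mathcal S$. If $u\ge1$, then $\eta\eta'\sinh^2(u/4)=e^{-\epsilon u}\sinh^2(u/4)\ge c$. If $u<1$, then $\eta^2\ge c$. Since $\sum_{s'}J_0\le\pi\le N\pi W$,
$$\mathcal E(F)\le C\mathcal M+CN\sum_{\mathcal S}\pi W\eta^2\le CN^{D/2}e^{-2\epsilon\Lambda}.$$
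Choose $\Lambda=(D/\epsilon)\log N$. Then $\mathcal E(F)=o(1)$ and $\omega\ge-C\log N$.

*Step 4: following the ridge.* On the set $X_1=\{x\in X:H\le H_1\}$ we have $\ell\ge-C$. By (12), $\tilde F(1-\tilde F)=V_F=o(1)$ on $X_1$. In particular $\tilde F\ne1/2$ there.

The set $X_1$ is connected. Indeed, decreasing a chart coordinate with $a_i>0$ joins any of its points to the convex set $Z$ without increasing $H$.

Since $K>K^*$, some cluster has at least two members, so $Z$ contains a point with a weight equal to $\gamma/2$. At that point every labeling in $\mathcal T_x$ has a weight below $\gamma$, and hence $\tilde F=0$. By continuity, $\tilde F<1/2$ throughout $X_1$.

For $s\in\mathcal S\setminus\mathcal S_1$ we conclude that
$$h(s)\ge\tfrac14\sum_{s'}\tilde p(s'|\hat x(s))h(s')\ge e^\omega/8\ge N^{-C}.$$
Also $h(s)\le\mathbb P_s\{T\le N^2\}+e^{-N/2}$. With Step 1, the chain leaves $\mathcal S$ within $2N^3$ iterations with probability at least $N^{-C}$, from every $s\in\mathcal S$. The Markov property completes the proof. ∎

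## APPENDIX E. PROOFS OF THEOREMS 1–3

A deletion perturbs the fitted density by an amount of order $\gamma$. We first show that the algorithm recovers. Let $\operatorname{dist}(x)$ be the larger of $v(x)$ and the maximal error of the cluster weights. By compactness, $\operatorname{dist}(x)$ is small exactly when $|m(x)|$ is small.

**Lemma 8.** There is $\gamma_0>0$ such that, for $\gamma<\gamma_0$ and $\rho>0$, there are $\rho'>0$ and $n$ with the following property for large $N$. If $\operatorname{dist}(x_t)\le\rho'$ and the next $n$ iterations are quiet, then no cluster disappears during them, and $\operatorname{dist}\le\rho$ after one of them.

*Proof.* Let $\mathcal A$ be the population iteration with $K^*$ components. It uses $P^*$ in place of $P_N$ and $\tau_k$ in place of the label indicators. The proofs of Lemmas 1–3 apply to it with $\Delta=\xi=0$ and with $\min_j\alpha_j^*/2$ as the lower bound on weights. Here $\Phi$ becomes $L=\mathrm{KL}(p^*\|\cdot)$. By (7) and (8),
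$$L(\mathcal Ay)\le L(y)-c_0L(y)^2\quad\text{for $y$ near the truth with }L(y)\le L_0,$$
where $c_0$ and $L_0$ do not depend on $\gamma$. Decrease $L_0$ so that such $y$ have weights above $\alpha_j^*/2$, and so that the measures passed to $\hat\theta$ are within $\delta_0/2$ of the true components.

For a state $x$, let $y$ be obtained by merging each cluster into one component at its weighted mean. Let $u$ be the largest distance of a parameter $\theta_k$ from its cluster mean. Each $\tau_k$ differs by $O(uB)$ from a constant multiple of the corresponding merged posterior probability. The Lipschitz property in (M) therefore gives, after the M-step,
$$|y^+-\mathcal Ay|+u^+\le C_\gamma(u+\xi+\Delta).$$
A K-step at most doubles $u$. It changes $L(y)$ by at most $C_3(K_0\gamma+u^+)$, with $C_3$ independent of $\gamma$. It cannot remove a whole cluster, whose weight exceeds $K_0\gamma$. Fewer than $K_0$ iterations contain a deletion. Choose $\gamma_0$ with $C_3K_0^2\gamma_0\le L_0/4$.

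For fixed $n$ and small $\rho'$, induction gives $u\le C^n(\rho'+e_N)$ and $L(y)\le L_0/2$ during $n$ iterations. If $n=K_0(n_1+1)$, some $n_1$ consecutive iterations contain no deletion. At their end, $L(y)$ is at most $1/(c_0n_1)$ plus a term that vanishes with $\rho'+e_N$. Take $n_1$ large and then $\rho'$ small. ∎

**Proof of Theorem 1.** First let $K=K^*$, and fix a small $L_1>0$. By (3), (7) and (8), the set $\{\Phi\le L_1\}$ near the truth is preserved by every iteration with $\xi\le\xi_0$, for a small constant $\xi_0$. Indeed, $\Phi$ decreases if $\Phi\ge L_1/2$, and otherwise it increases by at most $L_1/2$. On this set all weights exceed $\gamma$ and $|m|\le\mu_1$. By (5), the chain stays there for $e^{cN}$ iterations with probability at least $1-e^{-cN}$. Choose $\rho_{K^*}$ so that this set contains $\{\operatorname{dist}\le\rho_{K^*}\}$.

For $K=K^*+1,\dots,K_0$ in turn, let $\rho'$ be given by Lemma 8 for $\rho=\rho_{K-1}$. By Lemma 4, choose $\rho_K\le\rho_{K-1}$ so that a start with $\operatorname{dist}\le\rho_K$ has $|m|\le\mu_1$ and keeps $\operatorname{dist}\le\rho'$ before the first deletion. By identifiability and compactness, there is $\varepsilon_0>0$ such that every state with divergence at most $\varepsilon_0$ has $\operatorname{dist}\le\rho_{K_0}$ for some assignment of clusters. None of these choices depends on $M$.

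Given $\delta$, choose $M$ so that the conditions on the sample, including $\Delta\le MN^{-1/2}$, hold with probability at least $1-\delta$ for large $N$. The following statements hold outside negligible events.

Start with $K>K^*$ components and $\operatorname{dist}\le\rho_K$. By Lemma 4, on any polynomial horizon the labelings belong to $\mathcal S$ from time $N^2+1$ until the first deletion. The exit from $\mathcal S$ provided by Lemma 7 is therefore a deletion, and it occurs within $N^C$ iterations. Lemma 8 then leads to a state with $K'\in[K^*,K-1]$ components and $\operatorname{dist}\le\rho_{K-1}\le\rho_{K'}$.

After at most $K_0-K^*$ repetitions the chain is in the stable set with $K^*$ components. This proves the main assertion. Since $\delta$ is arbitrary, $K_{T_N}$ is consistent. Lemma 4, applied from time $T_N-N^2$, gives $|m(x_{T_N})|\le4\mu_*$ with probability tending to one. Hence the parameters converge. ∎

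**Proof of Theorem 2.** (a) By Lemma 4 and (6), each iteration moves the weights by $O(\mu_*)=o(N^{-1/3})$.

(b) In any state, $\tau_1(r)\ge\gamma e^{-2B(r)}$. So each iteration gives all observations the same label with probability at least $e^{-CN}$. This leaves one component forever. Take $C'=2C$. ∎

**Proof of Theorem 3.** (a) For small $\delta_0$, the function $\theta\mapsto Q\log f_\theta$ is $C^3$-close to $\theta\mapsto\int f_{\theta_j^*}\log f_\theta$. The latter has a unique maximum, which is interior and nondegenerate. So $\hat\theta(Q)$ lies in a fixed ball of uniform strong concavity, and it is Lipschitz in $Q$. Also $\hat\theta(f_\theta)=\theta$. Expanding the score equation at $\theta$ gives (1).

(b) Analyticity is clear. Condition (A2) follows from $B_n(r)\le C(1+r^{\nu_{\max}})(1+|\log r|)^{n+1}$. The information is nonsingular because $1$, $\log r$, $r^\nu$ and $r^\nu\log r$ are linearly independent. Identifiability is [1, Theorem 1]. It also follows from the fact that the ratio of two distinct GΓD densities tends to $0$ or $\infty$ as $r\to\infty$.

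Add $\log r$, $\log^2r$ and $\log^3r$ to $\mathcal F$. The inequality $3\Psi(2,\kappa)^2<2\Psi(1,\kappa)\Psi(3,\kappa)$ of Alzer and Wells [22] shows that $k_3^2/k_2^3=\Psi(2,\kappa)^2/\Psi(1,\kappa)^3$ has a strictly negative derivative in $\kappa$. The MoLC equations can therefore be solved uniquely and smoothly near each true component, first for $\kappa$, then for $\nu$, then for $\sigma$. Thus $\tilde\theta$ is Lipschitz and $\tilde\theta(f_\theta)=\theta$. The rule (2) is then Lipschitz too, and
$$Q(\nabla\log f_{\tilde\theta})=Q(\nabla\log f_\theta)-I(\theta)(\tilde\theta-\theta)+O(\|Q-f_\theta\|^2).$$
Substituting this into (2) gives (1). ∎
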